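# WHEN THE EMML AND SMART RECONSTRUCTIONS HAVE THE SAME SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EMML and SMART algorithms minimize $KL(y,Px)$ and $KL(Px,y)$, respectively, over $x\ge0$. Byrne found in simulations that the two limits vanish at the same pixels, and left open whether they must. We determine all nonnegative matrices $P$ for which the supports agree for every positive $y$. For positive $P$ with column sums one, this happens exactly when the convex hull of the columns is the base polytope of a submodular function. We then take Poisson data with mean $Px$ and at least $\Lambda$ expected counts in each bin. For any $I$ by $J$ system the supports differ with probability $O(IJ2^J/\sqrt\Lambda)$, and some systems do require an exponentially large $\Lambda$. For a Gaussian ensemble with a flat background, $J$ proportional to $I$ and $\Lambda\gg I^{3/2}$, we find the asymptotic probability of agreement. The transition occurs at $\Lambda$ of order $I^2$.

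**1. Introduction.** In 1982 Shepp and Vardi [2] brought the EMML iteration to emission tomography. Its companion, the SMART, goes back to work of Schmidlin [3] and of Darroch and Ratcliff [4] in 1972. Both seek a nonnegative approximate solution of $y=Px$, and both measure the misfit by the cross-entropy
$$KL(a,b)=\sum_i a_i\log(a_i/b_i)+b_i-a_i.$$
They differ in the order of the arguments.

Byrne [1,5] proved that, for inconsistent data and under a rank condition, each limit is supported on fewer pixels than there are equations. In the Comment closing Section 2 of [1] he reported that the two supports had coincided in all of his simulations, and that he had no proof that they must. The support is the list of pixels declared to contain activity. The question is therefore whether that list is determined by the data or by the choice of algorithm.

Pouchol and Verdier [6,7] have since extended the sparsity result to measures and to other distances, taking each distance separately. The closest work comparing distances concerns submodular functions. By results of Huber and Strassen [8] and of Fujishige [9], a base polytope contains a point that minimizes a whole family of convex distances at once. Converse statements appear in [8] and in the work of Kruglyak and Setterqvist [10]; they assume a common minimizer for the whole family. In Byrne's question there are only two distances, the minimizers may differ, and $P$ may have zero entries.

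We obtain three kinds of results.

* We classify the nonnegative matrices for which the supports agree for all $y>0$ (EMML-SMART 6). For every other matrix they differ on open sets arbitrarily close to consistent data.
* We show that, among compact convex sets of positive probability vectors, only the base polytopes have their two cross-entropy projections always in the same face (EMML-SMART 8).
* For Poisson data with mean $Px$ we bound the probability of disagreement for every system, and show that the exponential dependence on size is unavoidable (EMML-SMART 9 and 10). For the Gaussian ensemble of Section 4.3, and $\Lambda\gg I^{3/2}$, we prove that
$$\Pr(\text{the supports agree})=\exp\Big(-\frac{(1-h)J_0}{\pi\sqrt{2\Lambda}}\Big)+o(1).$$
Here $J_0$ is the number of empty pixels and $h<1$ is the limiting ratio of the support size to $I$ (EMML-SMART 13).

We first describe the two supports geometrically, then treat arbitrary data, and finally Poisson data.

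**2. The EMML and SMART supports.** Throughout, $P\ge0$ is $I$ by $J$ with no zero row or column, $P_j$ is its $j$th column, and $y>0$. Products, quotients and functions of vectors are taken entrywise. We write $a\cdot q$ for the inner product, $|q|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and $q(T)=\sum_{i\in T}q_i$.

With column sums one, the two iterations are
$$x_j^{k+1}=x_j^k\,P_j\cdot(y/Px^k),\qquad x_j^{k+1}=x_j^k\exp\big(P_j\cdot\log(y/Px^k)\big).$$
Rescaling a column only rescales one unknown, so we do not always normalize.

We use the following fact from [1, EMML 8–10 and SMART 8–10]. From any $x^0>0$, each iteration converges to a minimizer $x^\infty$ of its distance, and $KL(x,x^\infty)<\infty$ for every minimizer $x$. The support of $x^\infty$ is thus the union of the supports of all minimizers. We call it $S_E(y)$ for EMML and $S_S(y)$ for SMART.

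**2.1. Conditions for minimizers.** Let $\mathcal C=\{Px:x\ge0\}$. As functions of $q$, both $KL(y,q)$ and $KL(q,y)$ are strictly convex and coercive, with infinite slope at the boundary of the orthant. On a closed convex subset of the orthant that contains a positive vector, each therefore has a unique minimizer, and this minimizer is positive. The *residual* at $q$ is the negative gradient:
$$a=y/q-\mathbf 1\quad\text{for EMML},\qquad a=\log(y/q)\quad\text{for SMART}.$$
We say that an algorithm *chooses* the face of $\mathcal C$ that has its minimizer in the relative interior.

**EMML-SMART 1** A positive $q\in\mathcal C$ is the minimizer over $\mathcal C$ if and only if its residual satisfies $a\cdot q=0$ and $a\cdot P_j\le0$ for all $j$. The support consists of those $j$ for which $P_j$ lies in the chosen face. So $S_E(y)=S_S(y)$ if and only if the algorithms choose the same face.

*Proof.* The first assertion is the Kuhn-Tucker condition. A point in the relative interior of a face can be represented only by columns in that face, and it has a representation using all of them. □

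**Example** Let $P_1=(2,1,2)/5$, $P_2=(1,2,1)/4$ and $y=(1,24,100)$. At $q=(50,25,50)$ the EMML residual has $a\cdot P_1=0$ and $a\cdot P_2=-0.015$. At $q=\sqrt{120}\,(1,2,1)$ the SMART residual has $a\cdot P_2=0$ and $a\cdot P_1=0.3\log(5/6)<0$. So $S_E=\{1\}$ and $S_S=\{2\}$, although $P$ has the full rank property assumed in [1].

**2.2. Projecting onto the span of a face.** Call a face $F$ of $\mathcal C$ *visible* if it contains a positive vector. Only visible faces can be chosen. Let $L_F$ be the span of $F$ and $N_F=L_F^\perp$. Let $E_F(y)$ and $M_F(y)$ minimize $KL(y,q)$ and $KL(q,y)$ over the nonnegative $q\in L_F$. For positive $q\in L_F$ the Lagrange conditions read as follows.

**EMML 2** $E_F(y)=q$ if and only if $y=q(\mathbf 1+a)$ for some $a\in N_F$.

**SMART 2** $M_F(y)=q$ if and only if $y=qe^a$ for some $a\in N_F$.

By the implicit function theorem both projections depend smoothly on $y$ and on the subspace. Varying $q$ with $a$ fixed shows that their derivatives map onto $L_F$.

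A *wall* is a pair $(G,F)$ of visible faces with $G$ a facet of $F$. A *normal* of the wall is a vector $b$ with $b\cdot q=0$ on $G$ and $b\cdot q>0$ on $F\setminus G$. It is unique up to a positive factor and the addition of a member of $N_F$. The *wall functions* are
$$\varphi_E(y)=b\cdot E_F(y),\qquad \varphi_S(y)=b\cdot M_F(y).$$
Their gradients never vanish.

**EMML-SMART 3** An algorithm chooses the visible face $F$ if and only if its wall function is positive for every wall $(G,F)$ and nonpositive for every wall $(F,F')$.

*Proof.* Let $q$ be the projection of $y$ onto $L_F$. The face $F$ is chosen exactly when $q$ is in the relative interior of $F$ and is optimal over $\mathcal C$.

If $q$ is not in the relative interior, join it to a point that is. The segment is positive and meets a facet $G$. This facet is then visible, and $b\cdot q\le0$ for its normal. So the first family of conditions says that $q$ is in the relative interior.

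Modulo $L_F$, the tangent cone of $\mathcal C$ at such a $q$ is generated by the faces $F'$ having $F$ as a facet. So $q$ is optimal if and only if it is optimal on each half-space $L_{F'}\cap\{b\cdot q\ge0\}$, where $b$ is the normal of $(F,F')$. By strict convexity, this means that the minimizer on $L_{F'}$ does not lie in the open half-space. □

Note: the same proof applies to the Euclidean projection onto a polyhedral cone, with all faces admitted. The wall functions are then nonzero linear forms.

**3. Agreement for all data.**

**3.1. Cells and clusters.** Each visible face partitions the detector bins in two ways.

**Definition** Bins $i$ and $i'$ are in the same *cell* of $F$ if $e_i-e_{i'}\in L_F$, or equivalently if $a_i=a_{i'}$ for all $a\in N_F$. Cells $T$ and $T'$ are *linked* if $q(T)/q(T')$ is the same for all positive $q\in F$. A *cluster* is the union of an equivalence class of linked cells. A wall $(G,F)$ is *local* if it has a normal supported in a single cluster of $F$.

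**EMML-SMART 4** On each cluster of $F$, the vectors $E_F(y)$ and $M_F(y)$ are positive multiples of one another. So the two wall functions of a local wall always have the same sign.

*Proof.* Let $q$ be either projection and $B$ a cluster. By EMML 2 and SMART 2, $q/y$ is constant on each cell. For each cell $T\subset B$ we have $q(T)=c_Tq(B)$, with $c_T$ depending only on $F$. Hence
$$q_i=q(B)\,c_T\,y_i/y(T)\qquad(i\in T).\quad□$$

The converse is the main step. If two wall functions have the same zero set, that hypersurface is ruled both by the affine spaces of EMML 2 and by the exponential families of SMART 2. We show that this forces the wall to be local.

**EMML-SMART 5** Let $(G,F)$ be a wall and let $q^0$ be in the relative interior of $G$. If $S_E=S_S$ on a dense subset of some neighborhood of $q^0$, then the wall is local.

*Proof.* Step 1): we isolate the wall. Choose $a^0\in N_F$ with $a^0\cdot P_j<0$ for every $P_j\notin F$. Put $y^0=q^0(\mathbf 1+ta^0)$ with $t>0$ small. Then $E_F(y^0)=E_G(y^0)=q^0$. Since $y^0=q^0e^{ta^0}+O(t^2)$, both $M_F(y^0)$ and $M_G(y^0)$ equal $q^0+O(t^2)$. All four residuals are $ta^0+O(t^2)$.

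So on a small neighborhood $U$ of $y^0$ all four projections are near $q^0$, and their residuals have negative inner product with every column outside $F$. Near $q^0$ the face $F$ coincides with $L_F\cap\{b\cdot q\ge0\}$. By EMML-SMART 1, on $U$ each algorithm chooses $F$ when its wall function is positive and $G$ otherwise.

The hypothesis now gives $\varphi_E\varphi_S\ge0$ on $U$. Since $\varphi_E$ changes sign across the hypersurface $\Sigma=U\cap\{\varphi_E=0\}$, we have $\varphi_S=0$ on $\Sigma$. Thus $\Sigma$ has the same tangent spaces as the hypersurface $\{\varphi_S=0\}$.

Step 2): we compute the normal to $\Sigma$. Take $q\in L_G$ near $q^0$ and $a\in N_F$ near $ta^0$. Then $y=q(\mathbf 1+a)$ lies in $\Sigma$. The following vectors are tangent to $\Sigma$ at $y$:
$$v(\mathbf 1+a)\quad(v\in L_G),\qquad ya'\quad(a'\in N_F),\qquad qa'\quad(a'\in N_F).$$
The first and third families come from EMML 2, and the second from SMART 2.

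Let $\nu\neq0$ be orthogonal to $\Sigma$ at $y$, and put $\rho=(\mathbf 1+a)\nu$. The first family gives $\rho\in L_G^\perp=N_F+\mathbb Rb$. The second says that $\rho$ is orthogonal to $N_F$ in the inner product with weights $q_i$. After scaling, therefore,
$$\rho=b-p_q(b),$$
where $p_q$ is the orthogonal projection onto $N_F$ in that inner product. In particular, $\rho$ does not depend on $a$.

The third family, with $a'=a$, gives $\sum q_i\rho_ia_i/(1+a_i)=0$. Also $\sum q_i\rho_i=0$, because $q\in L_G$. Subtracting,
$$\sum_i\frac{q_i\rho_i}{1+a_i}=0\tag{3.1}$$
for all $a$ in an open subset of $N_F$.

Choose such an $a$ with distinct values on distinct cells, and replace it by $sa$ with $s$ near one. The functions $s\mapsto1/(1+s\alpha)$ are linearly independent for distinct $\alpha$. So (3.1) gives $\sum_{i\in T}q_i\rho_i=0$ for every cell $T$. Since $p_q(b)$ is constant on cells, we obtain
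$$\sum_T\frac{\sum_{i\in T}q_ib_i}{q(T)}\,\mathbf 1_T=p_q(b)\in N_F\tag{3.2}$$
for all $q\in L_G$ near $q^0$.

Step 3): we find the cluster. Replace $b$ by $b-p_{q^0}(b)$, so that $\sum_{i\in T}q^0_ib_i=0$ on every cell. Suppose that $T$ and $T'$ are distinct cells on neither of which $b$ vanishes identically. Then $b$ is nonconstant on each.

By moving a little mass within $T$ and within $T'$, we change $q^0$ to a vector $q$ with
$$\sum_{i\in T}q_ib_i=s\ne0,\qquad\sum_{i\in T'}q_ib_i=-s.$$
These moves stay in $L_F$ and preserve $b\cdot q=0$, so $q\in L_G$. By (3.2),
$$\mathbf 1_T/q^0(T)-\mathbf 1_{T'}/q^0(T')\in N_F.$$
This says that $T$ and $T'$ are linked. So $b$ is supported in one cluster. □

**3.2. The classification.** We now have the following theorem.

**EMML-SMART 6** Let $P\ge0$ have no zero row or column. Then $S_E(y)=S_S(y)$ for every $y>0$ if and only if every wall of $\mathcal C$ is local. If some wall is not local, there is a positive vector in $\mathcal C$ each of whose neighborhoods contains a nonempty open set on which $S_E\ne S_S$.

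*Proof.* Sufficiency follows from EMML-SMART 3 and 4. The rest follows from EMML-SMART 5. □

Note: the proof of sufficiency applies unchanged to any distance $\sum y_if(q_i/y_i)$ with $f$ differentiable and strictly convex, $f'(1)=0$ and $f'(0+)=-\infty$. So if the two cross-entropies always give the same support, all of these distances give that support.

For example, a full-dimensional cone cut from the orthant by one linear inequality always passes the test, since $\mathcal C$ itself has only one cell. The cone $0\le q_1\le q_2\le q_3$ fails. Its face $q_1=q_2$ has clusters $\{1,2\}$ and $\{3\}$, and the equation $q_2=q_3$ involves both. For overdetermined systems there is a simple consequence.

**EMML-SMART 7** Suppose that no vector $e_i-e_{i'}$, $i\ne i'$, lies in the range of $P$. If $S_E(y)=S_S(y)$ for all $y>0$, then both sets always equal $\{1,\dots,J\}$.

*Proof.* All cells are singletons, so the coordinates in a cluster of $F$ are proportional on $L_F$. A linear form supported in one cluster is then a multiple of one coordinate on $L_F$. It cannot vanish at a positive point without vanishing on all of $L_F$. So no wall is local, and by EMML-SMART 6 there are no walls. Hence $\mathcal C$ is the only visible face. □

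**3.3. The positive case.** Here we can allow a continuum of pixels. Recall that a polytope is the base polytope of a submodular function exactly when each of its edges is parallel to some $e_i-e_{i'}$ [11].

**EMML-SMART 8** Let $K$ be a nonempty compact convex set of positive probability vectors, such as the convex hull of the columns of a positive matrix with column sums one. Let $q_E(y)$ and $q_S(y)$ minimize $KL(y,q)$ and $KL(q,y)$ over the cone generated by $K$. The following are equivalent:

(a) for every $y>0$, $q_E(y)$ and $q_S(y)$ lie in the relative interior of the same face;

(b) for every $y>0$, they are proportional;

(c) $K$ is a base polytope.

*Proof.* Clearly (b) implies (a).

Assume (c), and take the vertices of $K$ as the columns of $P$. The edges of a face span its directions, and each edge moves mass within one cell. So each cell has constant mass on the face, and there is only one cluster. Now (b) follows from EMML-SMART 4 and 6.

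Assume (a). For an extreme point $v$ of $K$, let $N_v$ be the set of $a$ for which $v$ maximizes $a\cdot p$ over $K$. This is a closed convex cone containing $\pm\mathbf 1$. By the Kuhn-Tucker conditions, $q_E(y)$ is a multiple of $v$ exactly when $y/v\in N_v$, and $q_S(y)$ is a multiple of $v$ exactly when $\log(y/v)\in N_v$. So a positive vector lies in $N_v$ if and only if its logarithm does. It follows that $N_v$ is preserved by the maps
$$a\mapsto(a+c)^t-c,\qquad t>0,\quad c>-\min_ia_i.\tag{3.3}$$

Let $a\in N_v$ have distinct entries. The derivatives of (3.3) at $t=1$ are the vectors $(a+c)\log(a+c)$. These span $\mathbb R^I$ as $c$ varies: if $\gamma$ is orthogonal to them all, differentiating twice in $c$ gives $\sum\gamma_i/(a_i+c)\equiv0$, so $\gamma=0$. Composing $I$ suitable maps (3.3) and using the inverse function theorem, we see that $a$ is interior to $N_v$.

So $N_v$ meets each chamber $a_{i_1}<\dots<a_{i_I}$ in a set that is both open and relatively closed. Every linear form attains its maximum at an extreme point, so each chamber lies in a single $N_v$. Hence $K$ is the convex hull of at most $I!$ points. The normal cone of an edge has dimension $I-1$ and meets no chamber, so it lies in a hyperplane $a_i=a_{i'}$. This is (c). □

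**Remark** The implication from (c) to (b) is in substance that of [8,9]. The new assertion is that (a) implies (c).

**4. Poisson data.** Now let the $y_i$ be independent Poisson variables with means $\lambda_i=(Px)_i$, where $x\ge0$. We count an outcome with a zero entry as a disagreement. In Section 4.1, $c$ and $C$ are positive absolute constants whose values may change.

**4.1. A bound for every system.** Assume that $\lambda_i\ge\Lambda>0$ for all $i$, and put $\xi=(y-\lambda)/\sqrt\lambda$.

**LEMMA 4.1.** *Suppose that $|\xi|\le\sqrt\Lambda/100$. Let $q$ minimize either distance over a closed convex subset of the orthant containing $\lambda$. Let $a$ be its residual and $u=(q-\lambda)/\sqrt\lambda$. Then*
$$|u|\le7|\xi|,\qquad|\sqrt\lambda\,a-(\xi-u)|\le C|\xi|^2/\sqrt\Lambda.$$

*Proof.* We have $|\sqrt p-\sqrt{p'}|^2\le KL(p,p')\le\sum(p_i-p_i')^2/p_i'$. Comparing $q$ with $\lambda$ gives $|\sqrt q-\sqrt y|\le2|\xi|$. Hence $|\sqrt q-\sqrt\lambda|\le3|\xi|$, and the first bound follows. For the second, apply Taylor's theorem to $y/q=(\mathbf 1+\xi/\sqrt\lambda)/(\mathbf 1+u/\sqrt\lambda)$ and to its logarithm. □

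Let $Q_j=P_j/\sqrt\lambda$. Let $\kappa_j$ be $|Q_j|$ divided by the distance from $Q_j$ to the span of the other $Q_k$. Put $\kappa=\max_j\kappa_j$, which is infinite if the columns are dependent.

**EMML-SMART 9** For every $P$ and every $x\ge0$ with $\min_i(Px)_i\ge\Lambda$,
$$\Pr(S_E\ne S_S)\le C\,IJ\min(2^J,\kappa)/\sqrt\Lambda.$$

*Proof.* We may assume that $\Lambda$ exceeds a large multiple of $I$, since otherwise the bound is trivial. The quantile coupling inequality [12] provides independent standard normal variables $Z_i$ such that
$$|\xi_i-Z_i|\le C(1+Z_i^2)/\sqrt{\lambda_i}\quad\text{whenever }|Z_i|\le c\sqrt{\lambda_i}.$$
Outside an event of probability $CI/\Lambda$ we have $|Z|\le c\sqrt\Lambda$, with $c$ so small that $y>0$ and Lemma 4.1 applies.

For either algorithm, EMML-SMART 1 says that $q/\sqrt\lambda$ is the Euclidean projection of $q/\sqrt\lambda+\sqrt\lambda\,a$ onto the cone generated by the $Q_j$. The latter point lies within $\delta(I+|Z|^2)$ of $\sqrt\lambda+Z$, where $\delta=C/\sqrt\Lambda$. So disagreement requires that the Euclidean choice of face change within this ball.

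Let $v$ be a unit vector, and let $\tau$ be a function of the component $Z'$ of $Z$ orthogonal to $v$. For every $\delta'>0$,
$$\Pr\big(|v\cdot Z-\tau|\le\delta'(I+|Z|^2)\big)\le CI\delta'.\tag{4.1}$$
To see this, condition on $Z'$. On $k\le|v\cdot Z|<k+1$, the event confines $v\cdot Z$ to an interval of length $2\delta'(I+|Z'|^2+(k+1)^2)$, and the density is at most $e^{-k^2/2}$. Now sum over $k$ and average over $Z'$.

There are at most $J2^J$ Euclidean walls, since each is determined by a set of columns and one further column. The Note after EMML-SMART 3 and (4.1) give the bound with $2^J$.

If $\kappa<\infty$, let $D_j(w)$ be the inner product of $Q_j/|Q_j|$ with the residual of $w$ after Euclidean projection onto the cone of the other columns. Column $j$ is used by the full projection exactly when $D_j(w)>0$. The function $D_j$ is 1-Lipschitz. It is affine, with slope $1/\kappa_j$, along a unit vector in the span of the $Q_k$ that is orthogonal to the other columns. Apply (4.1) with $\delta'=\kappa\delta$ and sum over $j$. □

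**4.2. Systems that need an exponential dose.** The next construction makes the support record many digits of a mean of two counts. That mean is arithmetic for EMML and geometric for SMART. The repeated folding is a device familiar from the polyhedral approximations of Ben-Tal and Nemirovski [13].

**EMML-SMART 10** For every sufficiently large $m$ there are a positive matrix $P$, with $I=m+3$ and $J=2m+3$, and an $x\ge0$ with $\min_i(Px)_i=1$, having the following property. Whenever $m^5\le\Lambda\le1.2^m$, Poisson data with mean $\Lambda Px$ satisfy $y>0$ and $S_E\ne S_S$ with probability at least $1/3$.

*Proof.* The unknowns are $x_*$ and $x_k^\pm$ for $0\le k\le m$. Put $w_k=x_k^++x_k^-$, $z_k=x_k^+-x_k^-$, $w_{-1}=0$, and
$$t=x_*+\sum w_k,\qquad v_k=z_k+\tfrac32w_{k-1},\qquad p=\sum3^{-k}w_k.$$
For small $\epsilon>0$, define $q=Px$ by
$$q_*=t,\qquad q_k=2t+v_k\quad(1\le k\le m),\qquad q_\pm=2t+v_0\pm\epsilon p.$$
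All entries of $P$ are positive. Both $t$ and the $v_k$ are linear functions of $q$ that do not involve $\epsilon$.

*The facets.* Given signs $\sigma_0,\dots,\sigma_m$, put $d_m=3^{-m}$ and $d_k=3^{-k}-\frac32\sigma_{k+1}d_{k+1}$. By induction, $0<d_k<2\cdot3^{-k}$. Direct substitution gives
$$\ell_\sigma(q):=q_+-q_--2\epsilon\sum\sigma_kd_kv_k=2\epsilon\sum d_k(w_k-\sigma_kz_k).$$
So $\ell_\sigma\ge0$ on $\mathcal C$, and $\ell_\sigma$ vanishes on exactly the columns of $x_*$ and the $x_k^{\sigma_k}$. These $m+2$ columns form a basis of the hyperplane $\ell_\sigma=0$. The coefficients of a point in this basis are found recursively from $t$ and the $v_k$.

*The chosen facet.* Fix $y>0$ with $y_+<y_-$. For small $\epsilon$ we have $\ell_\sigma(y)<0$, so the minimizer over the half-space $\ell_\sigma\ge0$ lies on its boundary. As $\epsilon\to0$ it tends to the projection onto $q_+=q_-$. That projection replaces $y_\pm$ by their arithmetic mean for EMML, or their geometric mean for SMART, and keeps the other entries.

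Compute $t$ and the $v_k$ from this limit, and solve
$$z_0=v_0,\qquad z_k=v_k-\tfrac32|z_{k-1}|.\tag{4.2}$$
Suppose that all $z_k\ne0$ and $\sum|z_k|<t$, and take $\sigma_k=\operatorname{sign}z_k$. For small $\epsilon$, the minimizer over the half-space then has positive coefficients in the basis above. It is therefore the minimizer over $\mathcal C$, and its support records $\sigma$.

*The data.* Put $n=\Lambda/(2m+2)$. Let $\Lambda x$ be the object with $t=\Lambda$, all $v_k=n$, and $w_k=|z_k|$. Require $\epsilon\le1.2^{-m}$, so that $\epsilon p\le1$ for this object.

By Chebyshev's inequality, with probability $1-o(1)$ the count $y_*$ is within $n/50$ of $\Lambda$ and all other counts are within $n/50$ of $2\Lambda+n$. For both algorithms we then have $0.9n\le v_k\le1.1n$. So (4.2) gives $|z_k|\le1.1n$ and $\sum|z_k|<t$.

Given the other counts, $z_k=0$ for at most one value of $y_k$, or of $y_+$ when $k=0$. So some $z_k$ vanishes with probability only $O(m/\sqrt\Lambda)$. Also $y_+<y_-$ with probability $1/2-o(1)$. Only finitely many $y$ meet these conditions for some $\Lambda$ in the stated range, so one $\epsilon$ serves for them all.

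For such $y$, the two values of $v_0$ differ by
$$(\sqrt{y_+}-\sqrt{y_-})^2/2\ge1/(24\Lambda),$$
while the other $v_k$ agree. If the sign sequences were equal, (4.2) would give $1.5^m/(24\Lambda)\le2.2n\le\Lambda$. This is false for large $m$, because $\Lambda^2\le1.44^m$. □

**4.3. The threshold for a random system.** Let $g_1,\dots,g_J$ be independent standard Gaussian vectors in the hyperplane $\mathbf 1^\perp\subset\mathbb R^I$. The columns are a flat background $P_0=\mathbf 1$ and the vectors
$$P_j=\mathbf 1+\epsilon g_j,\qquad\epsilon=1/\log I.$$
They have equal sums. They are positive with probability tending to one, and we count the exceptional event as a disagreement.

Of the $J$ pixels, $J_1$ are *hot*, with $x_j=\Lambda/(2J_1)$, and $J_0$ are *cold*, with $x_j=0$. We take $x_0=\Lambda/2$, so $\Lambda$ is now the average expected count per bin. We assume that, as $I\to\infty$,
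$$\frac{J_0}I\to\alpha_0>0,\qquad\frac{J_1}I\to\alpha_1>0,\qquad h=\alpha_1+\frac{\alpha_0}2<1,\qquad\frac{\Lambda}{I^{3/2}}\to\infty.\tag{4.3}$$
Probabilities refer to both $P$ and $y$. The data depend on the columns only through $\bar g=J_1^{-1/2}\sum_{\rm hot}g_j$, since
$$\lambda=\Lambda\big(\mathbf 1+\epsilon\bar g/(2\sqrt{J_1})\big).$$

Call a set $A$ of cold pixels *typical* if its size is within $I^{2/3}$ of $J_0/2$. All but a fraction $o(1)$ of the $2^{J_0}$ sets are typical. Let $L_A$ be spanned by $\mathbf 1$ and the $g_j$ with $j$ hot or in $A$. For either algorithm, write the projection of $y$ onto $L_A$ as
$$q=\lambda+\sqrt\Lambda\,u,\qquad u=t\mathbf 1+\sum z_jg_j,$$
and let $r$ be $\sqrt\Lambda$ times its residual.

The *scores* are the $J_0$ numbers $z_j$ for $j\in A$ and $-r\cdot g_j$ for cold $j\notin A$. We call $A$ *regular* for the algorithm if $y>0$, all entries of all the $\epsilon g_j$ lie in $(-1,1)$, all scores are nonzero, $|t|\le\log I$, and $\max|z_j|\le I^{-1/2}\log I$. The algorithm *selects* $A$ if $A$ is regular and all scores are positive.

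The following step uses sign symmetry in the manner of Wendel [14] and of Donoho and Tanner [15].

**EMML-SMART 11** Let $I$ be large and $A$ typical. If an algorithm selects $A$, its support consists of $0$, the hot pixels and $A$. Moreover,
$$\Pr(\text{the algorithm selects }A)=2^{-J_0}\Pr(A\text{ is regular for it}),$$
$$\Pr(\text{both select }A)=2^{-J_0}\Pr(A\text{ is regular for both, and their scores agree in sign}).$$

*Proof.* The coefficient of $P_j$ in $q$ is $x_j+\sqrt\Lambda z_j/\epsilon$, and that of $P_0$ is $x_0+\sqrt\Lambda(t-\sum z_j/\epsilon)$. By (4.3) and the definition of selection, these are positive on the stated set. For the remaining columns, $r\cdot P_j=\epsilon\,r\cdot g_j<0$. Now apply EMML-SMART 1.

Reversing the sign of a cold $g_j$ preserves the joint distribution. It leaves $y$, $L_A$, both projections and regularity unchanged, and it reverses only the $j$th score of each algorithm. Exactly one of the $2^{J_0}$ choices of signs makes a given list of nonzero scores positive. □

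It remains to compare two projections onto one subspace. An orthogonal change of the hot coordinates replaces the hot $g_j$ by $\bar g$ and $J_1-1$ further standard Gaussian vectors. These further vectors and the $g_j$, $j\in A$, are independent of $(\bar g,y)$. We call them *free*, and denote their number by $s$, so that $s/I\to h$. Let $\zeta_E,\zeta_S\in\mathbb R^s$ be the coefficients of $u_E,u_S$ on the free vectors. Put
$$\theta=(1-h)/\sqrt{2\Lambda}.$$

**EMML-SMART 12** Uniformly in typical $A$, the angle between $r_E$ and $r_S$ and the angle between $\zeta_E$ and $\zeta_S$ are both $(1+o(1))\theta$ in probability. The pair $(\zeta_E,\zeta_S)$ has a rotation invariant distribution. With probability tending to one, $A$ is regular for both algorithms.

*Proof.* All error terms below are in probability, and are Euclidean norms unless stated otherwise. We use the standard fact that a Gaussian matrix with $I-O(1)$ rows and $(h+o(1))I$ columns has all its singular values of order $\sqrt I$ [16].

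Step 1): we expand the difference. In this proof put $\eta=\Lambda^{-1/2}$ and $\xi=\eta(y-\lambda)$. Let $\rho$ be the component of $\xi$ orthogonal to $L_A$. We have $|\xi|=O(\sqrt I)$ and $\max|\lambda_i/\Lambda-1|=O(I^{-1/2})$. By Lemma 4.1, $|u_E|$ and $|u_S|$ are $O(\sqrt I)$. Therefore
$$r_E=\frac{\xi-u_E}{\lambda/\Lambda+\eta u_E}=\xi-u_E+O(1+\eta I).$$
Since $r_E\perp L_A$ and $u_E\in L_A$, (4.3) gives
$$r_E=\rho+o(I^{1/4}),\qquad u_E=\xi-\rho+o(I^{1/4}).$$
Step 2 will show that $\sum\rho_i^4=O(I)$. Hence $r_E^2=\rho^2+o(\sqrt I)$.

Next we use the identity
$$r_S=\eta^{-1}\log(\mathbf 1+\eta r_E)-\eta^{-1}\log(q_S/q_E).$$
The entries of $\eta r_E$, $q_E/\Lambda-\mathbf 1$ and $q_S/\Lambda-\mathbf 1$ tend uniformly to zero. Expanding the logarithms gives
$$(r_S-r_E)+(u_S-u_E)=-\tfrac12\eta\rho^2+o(\eta\sqrt I)+o(|u_S-u_E|).\tag{4.4}$$
The two terms on the left are orthogonal. So $|u_S-u_E|=O(\eta\sqrt I)$, and the last error is also $o(\eta\sqrt I)$.

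Step 2): we compute lengths. Write $L_A=L_0\oplus L'$ orthogonally, where $L_0$ is spanned by $\mathbf 1$ and $\bar g$. A prime on a vector denotes its component orthogonal to $L_0$. Given $(\bar g,y)$, the space $L'$ is a uniformly random $s$-dimensional subspace of $L_0^\perp$. Hence
$$\rho=(1-h+o(1))\,\xi'+\big(\sqrt{h(1-h)}+o(1)\big)\,\gamma,$$
where $\gamma$ is uniform on the sphere of radius $\sqrt I$ orthogonal to $L_0$ and $\xi$.

We have $|\xi-\xi'|=O(1)$, and $\gamma$ can be realized within $O(1)$ of an independent standard Gaussian vector. Given $\bar g$, the $\xi_i$ are independent, and their moments tend uniformly to the standard normal moments. So the empirical mixed moments of $(\bar g_i,\xi_i',\gamma_i)$ tend to those of three independent standard normal variables. In particular, those of $\rho_i$ tend to the moments of $N(0,1-h)$.

Put $f=\rho^2-(1-h)\mathbf 1$. It follows that $|f|^2\sim2(1-h)^2I$, and that the projection of $f$ onto the span of $\mathbf 1,\bar g,\xi,\gamma$ is $o(\sqrt I)$. Given $(\bar g,y,\rho)$, the space $L'$ is spanned by $\xi'-\rho$ and a uniformly random $(s-1)$-dimensional subspace orthogonal to those four vectors. So the components of $f$ in $L'$ and in $L_A^\perp$ have squared lengths asymptotic to $h|f|^2$ and $(1-h)|f|^2$.

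By (4.4),
$$|r_S-r_E|\sim\theta\sqrt{(1-h)I},\qquad|u_S'-u_E'|\sim\theta\sqrt{hI},$$
while $|r_E|\sim\sqrt{(1-h)I}$ and $|u_E'|\sim\sqrt{hI}$. Each difference is asymptotically orthogonal to the vector that it perturbs, because $f\cdot\rho$ and $f\cdot\xi'$ are $o(I)$. So the pairs $(r_E,r_S)$ and $(u_E',u_S')$ both make the angle $(1+o(1))\theta$.

Step 3): we pass to coefficients. Let $\Gamma:\mathbb R^s\to L'$ have the primed free vectors as its columns, so that $\zeta=\Gamma^{-1}u'$. Given $(\bar g,y,L')$, the vectors $u_E'$ and $u_S'$ are fixed, and the distribution of $\Gamma$ is invariant under rotations of $L'$.

The quadratic form $|\Gamma^{-1}v|^2$ thus has a uniformly random eigenbasis, and its eigenvalues are within a bounded ratio. By concentration on the sphere, its restriction to a fixed plane is a multiple of $|v|^2$ up to a factor $1+o(1)$. So $\zeta_E$ and $\zeta_S$ also make the angle $(1+o(1))\theta$.

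Mixing the free vectors by an orthogonal matrix preserves their distribution, $y$ and $L_A$. It rotates $\zeta_E$ and $\zeta_S$ together, which proves the invariance.

Finally, the singular value bound gives $|t|+|z|=O(1)$. Each $z_j$ is a fixed linear form in $\zeta$ of norm at most one, plus, for hot $j$, $J_1^{-1/2}$ times the coefficient of $\bar g$. Rotation invariance then gives $\max|z_j|=O(\sqrt{\log I/I})$. When $\zeta$ and $r$ are nonzero, the scores are almost surely nonzero. So $A$ is regular with probability tending to one. □

**EMML-SMART 13** For the ensemble above, under (4.3),
$$\Pr(S_E=S_S)=\exp\Big(-\frac{(1-h)J_0}{\pi\sqrt{2\Lambda}}\Big)+o(1).$$
In particular, this probability tends to one if $\Lambda/I^2\to\infty$, and to zero if $\Lambda/I^2\to0$.

*Proof.* By EMML-SMART 11 and 12, with probability $1-o(1)$ each algorithm selects some typical set. So it suffices to show, uniformly in typical $A$, that all scores agree in sign with probability $e^{-J_0\theta/\pi}+o(1)$.

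Condition on $y$ and on the vectors spanning $L_A$. The remaining cold $g_j$ are independent standard Gaussian vectors in $\mathbf 1^\perp$, which contains $r_E$ and $r_S$. Each $g_j$ gives scores of opposite sign with probability $1/\pi$ times the angle between these residuals. So all these scores agree with conditional probability
$$e^{-(J_0-|A|)\theta/\pi}+o(1).$$

The scores for $j\in A$ are $|A|$ coordinates of $\zeta_E$ and of $\zeta_S$. By rotation invariance, outside an event of probability $o(1)$, the directions of these two vectors can be realized as those of $X$ and $X+\tau Y$. Here $X$ and $Y$ are independent standard Gaussian vectors in $\mathbb R^s$, and $\tau>0$ is chosen to produce the required angle. By EMML-SMART 12, $\tau/\theta\to1$ in probability.

The event that none of the $|A|$ coordinates changes sign shrinks as $\tau$ increases. For nonrandom $\tau$ its probability is $(1-\pi^{-1}\arctan\tau)^{|A|}$. Comparing with $\tau=(1\pm\delta)\theta$ and letting $\delta\to0$, we find that these scores agree with probability $e^{-|A|\theta/\pi}+o(1)$. Multiplying the two probabilities proves the theorem. □

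**Comment** For any fixed system and any object with $Px>0$, agreement becomes likely at high counts, which is consistent with the observation in [1]. We have proved the threshold $\Lambda\asymp I^2$ only for the ensemble of Section 4.3. For a given tomographic matrix, EMML-SMART 9 supplies a sufficient dose, but we do not know the exact threshold.
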